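\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\Sweep}{\textsc{Sweep}}
\newcommand{\Lanes}{\textsc{Lanes}}
\newcommand{\DF}{\textsc{DynamicFactor}}
\newcommand{\LB}{\mathit{LB}}

\title{Communication-Optimal Dynamic Scheduling of Cholesky and Unpivoted LU Factorizations under Arbitrarily Varying Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Runtime systems schedule dense factorizations dynamically because processor speeds are neither equal nor predictable. We show that this need only cost a constant factor in total communication volume. We consider a master-worker platform where an adaptive adversary decides which processors may execute a task in each round, and where the updates of a matrix entry may be accumulated in any order. For Cholesky, LU without pivoting, triangular solves and Cholesky-QR of order $n$, we give a deterministic centralized strategy that knows neither the speeds nor the number of processors. If processor $P$ ends up executing $w_P$ tasks, the strategy moves $O(\sum_P w_P^{2/3})$ words, plus $O(\sum_P w_P/\sqrt{M_P})$ when $P$ can store only $M_P$ words. This matches the lower bound for all schedules with the same loads. Processors are left idle in only $O(n\log^2 n)$ rounds. In contrast, any scheduler that respects the barriers of the standard recursive LU algorithm can be forced to exceed the lower bound by a factor $\Omega(p^{1/12})$ on $p$ processors.
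\end{abstract}

\section{Introduction}

On a large platform, processors differ in speed, are shared with other jobs, and may join or leave during a computation. Linear algebra libraries therefore rely on runtime schedulers, which hand out tasks on demand. This balances the load but scatters the data. The factorization algorithms known to minimize communication take the opposite approach and fix a data distribution in advance.

Beaumont and Marchal~\cite{bm} studied how much a demand-driven scheduler has to communicate. They proposed randomized strategies for the outer product and the matrix product, whose tasks are independent. They estimated the communication volume by a differential equation, validated by simulation, and compared it with a lower bound that accounts for the load of each processor. They left two directions open: speeds that are unknown and change over time, and kernels with precedence constraints, starting with Cholesky and QR.

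In this paper we treat both at once. The difficulty lies in their interaction. To reuse its data, a slow processor must stay on the same block of tasks for a long time. In a factorization, faster processors soon need the results of that block. They must then wait, or finish the block themselves and make the slow processor load another one.

We prove that a scheduler can avoid both losses. In our model, an adversary chooses the processors that are awake in each round, and each of them can execute one task. As in~\cite{bm}, only the total volume of communication is counted, and a master adds up the partial sums. For Cholesky, LU without pivoting and triangular solves, our strategy \DF{} stays within an absolute constant of the lower bound, and gives a task to every awake processor in all but $O(n\log^2 n)$ rounds (Theorem~\ref{th.main}). For comparison, the critical path has length $\Theta(n)$. The result extends to bounded, heterogeneous memories (Theorem~\ref{th.mem}) and to QR computed by Cholesky-QR. The constants are large, and we make no claim about practical performance.

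The proof rests on a property of these task graphs. At every scale $m$, they contain cubes of $m^3$ updates that have only $O(m^3)$ ancestors and $O(m^3)$ descendants, namely the updates of the last rows and columns by the first pivots. Such cubes are ready early and needed late, so slow processors can work there undisturbed. An exchange rule ensures that these processors also advance the critical path when nobody else does.

After reviewing related work, we define the problem and show how to share one cube of tasks (Section~\ref{sec.cube}). We then design and analyze the complete strategy (Section~\ref{sec.main}), and extend it in Section~\ref{sec.ext}.

\section{Related work}

We review practical schedulers first, and then the known guarantees.

\subsection{Runtime schedulers for factorizations}

Systems such as StarPU~\cite{starpu} execute tiled factorizations as task graphs and take the location of the data into account. Donfack et al.~\cite{donfack} mix static and dynamic scheduling for LU in order to preserve locality, and Agullo et al.~\cite{agullo} compare the two approaches for Cholesky. These studies do not bound the communication volume under varying speeds.

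\subsection{Theoretical studies of communication}

The lower bounds that we use are due to Irony, Toledo and Tiskin~\cite{itt}. They were extended to factorizations in~\cite{bdhs} and to heterogeneous processors in~\cite{bdg}, where they are attained for matrix products with known speeds. For identical processors, static algorithms attain them for LU and Cholesky~\cite{sd,conflux}.

Our model of the platform follows Arora, Blumofe and Plaxton~\cite{abp}, who bound the running time of work stealing. Its communication was analyzed by Frigo and Strumpen~\cite{fs}. The best bound we know for dynamically scheduled factorizations is that of Gu, Napier and Sun~\cite{gns}. For $p$ processors of comparable speeds, with caches of $M$ words and unit cache lines, they obtain
\[
O\bigl(n^3/\sqrt M+p^{1/3}n^2\log^{5/3}n+pn\log n\bigr)
\]
for LU and Cholesky under randomized work stealing. Theorem~\ref{th.mem} gives $O(n^3/\sqrt M+p^{1/3}n^2)$ for arbitrary speeds, with a smaller second term when the loads are very uneven. The settings differ in that work stealing is decentralized and cache-oblivious, whereas we use a master and each processor knows its own memory size.

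We also borrow three techniques: the recursive ordering of cache-oblivious Gaussian elimination~\cite{cr}, Graham's argument for list scheduling~\cite{graham}, and the splitting of subproblems only when too few remain, which Tang and Gao~\cite{tg} use to build static partitions.

\section{Dynamic strategies for a cube of tasks}
\label{sec.cube}

\subsection{Problem definition}

\paragraph{Kernels.} Let $[n]=\{0,\dots,n-1\}$ with $n\ge2$. A task is a triple $(i,j,k)\in[n]^3$. It touches one result entry and two operands, as follows.
\begin{center}
\begin{tabular}{llll}
Kernel & Tasks & Result & Operands\\ \hline
Cholesky & $k\le j\le i$ & $A_{ij}$ & $A_{ik},A_{jk}$\\
LU without pivoting & $k\le\min(i,j)$ & $A_{ij}$ & $A_{ik},A_{kj}$\\
Triangular solve $B\gets BU^{-1}$ & $k\le j$ & $B_{ij}$ & $B_{ik},U_{kj}$\\
Symmetric product $G=A^tA$ & $j\le i$ & $G_{ij}$ & $A_{ki},A_{kj}$
\end{tabular}
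\end{center}
The last kernel has no dependencies. In the others, the task $(i,j,k)$ with the largest $k$ \emph{closes} entry $(i,j)$: it waits for the other tasks on this entry and performs the final division or square root, if any. Those other tasks are updates, and they commute. Every task also waits for the tasks, other than itself, that close its operands. Hence every predecessor of $(i,j,k)$ has one of the forms
\[
\begin{array}{ll}
\text{(a) } (i,k,k)\text{ with }k\le j, & \text{(b) } (k,j,k)\text{ with }k\le i,\\
\text{(c) } (j,k,k)\text{ with }k\le j\le i,\qquad & \text{(d) } (i,j,k')\text{ with }k'<k\text{ and }k\in\{i,j\}.
\end{array}
\]
More generally, an \emph{elimination kernel} is a task graph on a set $\Omega\subseteq[n]^3$ with three properties. The set $\Omega$ contains all triples with $k<j<i$. All arcs have one of the forms (a)--(d). The entries touched by $(i,j,k)$ are given by three injective functions, of $(i,j)$, $(i,k)$ and $(j,k)$ respectively.

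\paragraph{Platform.} In each round, an adversary who sees the whole history wakes a finite set of processors. Each of them makes one request, in an arbitrary order. A task is \emph{available} if it is unassigned and all its predecessors were completed in earlier rounds. The master answers each request by assigning an available task, which is completed at the end of the round, or by refusing. A round with a refusal is \emph{stalled}. A slow processor is thus one that is seldom awake. We write $w_P$ for the number of tasks that $P$ executes.

\paragraph{Communications.} The master holds the data. A processor keeps the operands that it receives and accumulates its own updates of each entry. The master collects and adds these partial sums when they are needed, whether or not their owner is awake. Following~\cite{bm}, we assume that communications overlap with computations, and we neglect the work of the master. Memories are unbounded until Section~\ref{sec.ext}.

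An entry touched by $P$ travels between $P$ and the master at least once and at most three times. We therefore define the \emph{volume} $V$ as the sum, over all processors, of the number of distinct entries that they touch. By the Loomis--Whitney inequality~\cite{lw}, the sizes of the three planar projections of a set of $w$ triples have product at least $w^2$. So any $w$ tasks touch at least $w^{2/3}$ entries, and every schedule satisfies
\[
V\ \ge\ \LB=\sum_P w_P^{2/3}.
\]
For constant speeds, this is the bound used in~\cite{bm}, up to a constant factor.

\subsection{Limits of the fork-join order}

A natural plan is to reduce a factorization to a sequence of matrix products and to schedule each of them well. Recursive LU does this in four steps separated by barriers: it factors the leading half, performs two triangular solves, updates the trailing half, and factors that half. No scheduler can make this plan competitive.

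\begin{proposition}
Let $q=16^h$ for an integer $h\ge1$, and let $n\ge2^{3h+1}$ be a power of two. With $q+1$ processors, the adversary can force $V\ge q^{1/12}\LB/5$ on every scheduler that respects the barriers of recursive LU.
\end{proposition}

\begin{proof}
Each of the $2^h$ calls at depth $h$ has an update step of $s^3$ tasks, where $s=n/2^{h+1}$. These steps touch disjoint sets of entries, and no other task can run during one of them. The adversary wakes one processor per round, and wakes it again if it is refused. It lets $q$ processors execute $s^3/q$ tasks each in every one of these steps, and leaves all other tasks to the last processor. Then
\[
V\ge 2^hq\,(s^3/q)^{2/3}=2^{h/3}n^2/4,
\qquad
\LB\le n^2+q\,(2^hs^3/q)^{2/3}=5n^2/4. \qedhere
\]
\end{proof}

\subsection{Design of a strategy for one cube}

For $n\le8$ any greedy scheduler meets our bounds, so assume $n>8$. Let $N$ be the least power of two with $N\ge n$. Keep the first $N/4$ indices and shift the others by $N-n$. This preserves the forms (a)--(d). Now $\Omega\subseteq[N]^3$, and since $n>N/2$,
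\begin{equation}\label{eq.full}
(i,j,k)\in\Omega\quad\text{whenever}\quad 0\le k<N/4\ \text{ and }\ 3N/4\le j<i<N.
\end{equation}

A \emph{cube} of side $s$, a power of two, is a product $I\times J\times K$ of intervals of the form $[as,(a+1)s)$ with $a$ an integer. Its eight children are ordered lexicographically. Applying this order recursively gives the \emph{Z-order} of its tasks. The tasks of a cube touch at most $3s^2$ entries. No coordinate decreases along an arc. Hence the Z-order is a topological order, and a chain inside a cube has fewer than $3s$ tasks.

A \emph{site} $(X,T)$ is a cube $X$ with a set $T\subseteq X$ of tasks, such that every predecessor of a task of $T$ is in $T$ or already completed. The strategy \Sweep{} shares a site among the processors sent to it. Several sweeps will run concurrently on overlapping sites, so tasks of $T$ may also be assigned from outside the sweep at any time.

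A cube is \emph{free} if $K\notin\{I,J\}$, \emph{diagonal} if $I=J=K$, and \emph{triangular} otherwise. A \emph{family} is a set of cubes of the same side and type, called \emph{pieces}. To \emph{refine} a family is to replace it by a list of families, as follows.
\begin{itemize}
\item A free family is replaced by the single family of all its children.
\item A diagonal family will always have one piece. It is replaced by eight families of one child each, in lexicographic order.
\item For a triangular family with $K=J$, write $J_0<J_1$ for the halves of $J$ in each piece. Sort the children by their last two intervals into three families: first $(J_0,J_0)$, then $(J_1,J_0)$ and $(J_0,J_1)$ together, then $(J_1,J_1)$. The middle family is free and the other two are triangular. The case $K=I$ is symmetric.
\end{itemize}

\begin{algo}[\Sweep{} on a site $(X,T)$]
Keep a list of families, initially $(\{X\})$, and call the first one \emph{current}. Delete a piece as soon as all its tasks in $T$ are assigned, and delete empty families. Each processor holds at most one piece. On a request from $P$:
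\begin{enumerate}
\item If no task of $T$ is available, refuse and stop.
\item While the current family has side greater than $1$ and all its pieces are held by processors other than $P$, refine it. Nobody holds the new pieces.
\item If the current family has side $1$, assign an available task of $T$ from this family, or refuse if there is none.
\item Otherwise, if $P$ holds no piece, give it an unheld piece of the current family. Assign an available task of $T$ from the piece of $P$. If there is none, assign any available task of $T$, and call it a \emph{stray}.
\end{enumerate}
\end{algo}

\subsection{Theoretical analysis of \Sweep}

\begin{lemma}\label{lem.sweep}
Consider a sweep on a site of side $s$, which receives requests only in rounds at whose start $T$ is not completed. Suppose that it assigns tasks to at most $Q$ processors, where $Q\ge1$. Then these tasks contribute $O(Q^{1/3}s^2)$ to the volume. The sweep refuses requests in $O(s\log 2s)$ rounds, and never before some task has been assigned in the same round.
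\end{lemma}

\begin{proof}
\emph{Order of the pieces.} We claim that an arc between two distinct pieces of the list goes from an earlier family to a later one. It suffices to check the arcs inside a piece being refined. A free cube contains no arc. For a diagonal cube we use the Z-order. Inside a cube with $K=J\ne I$, arcs have the form (a), or the form (d) with $k=j$. They preserve $i$, and between distinct children they go from $(J_0,J_0)$ to $(J_1,J_0)$ or from $(J_1,J_0)$ to $(J_1,J_1)$. The case $K=I\ne J$ is symmetric. The claim follows, and with it this property:
\begin{itemize}
\item[($*$)] Once a family is current, for each of its pieces, all predecessors outside the piece of its tasks in $T$ have been assigned.
\end{itemize}

\emph{Cost of a piece.} A piece of side $\sigma>1$ has at most one holder during its life. Suppose that the holder gets a stray in a round later than the one in which the family became current. By ($*$), all minimal uncompleted tasks of $T$ in the piece were available at the start of this round, so all of them have now been assigned. The longest chain of uncompleted tasks of $T$ in the piece therefore gets shorter. Thus the holder gets at most $3\sigma$ strays in all, and the piece costs at most $3\sigma^2+9\sigma\le12\sigma^2$. A piece of side $1$ costs at most $3$. It remains to bound $\Phi$, the sum of the squared sides of all pieces ever created.

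\emph{Number of pieces.} Every holder has received a task, so a family has at most $Q$ pieces when it is refined. A free family with $c$ pieces of side $\sigma$ therefore has at most $\min(8Q,c\sigma^3/\tau^3)$ descendant pieces of each side $\tau<\sigma$. We sum two geometric series, split at $\tau=\sigma(c/8Q)^{1/3}$. The family and its descendants contribute to $\Phi$ at most
\begin{equation}\label{eq.free}
c\,\sigma^2+7\,Q^{1/3}c^{2/3}\sigma^2.
\end{equation}
This settles the case where $X$ is free.

Let $X$ be triangular, and put $c_h=\min(2^h,2Q)$. At side $\sigma=s/2^h$, there are at most $2^h$ triangular families, with at most $c_h$ pieces each. There are also at most $2^{h-1}$ free families obtained directly from triangular ones, with at most $2c_h$ pieces each. Since $c_h\le2^h$ and $c_h\le(2Q)^{1/3}2^{2h/3}$, these families and the descendants of the free ones contribute, by~\eqref{eq.free},
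\[
O\bigl(2^h\cdot Q^{1/3}2^{2h/3}\sigma^2\bigr)=O\bigl(Q^{1/3}s^2\,2^{-h/3}\bigr).
\]
Summing over $h$ gives $\Phi=O(Q^{1/3}s^2)$.

A diagonal cube has two diagonal children and six others. Its worst-case value satisfies $\Phi(s)\le2\Phi(s/2)+O(Q^{1/3}s^2)$, so again $\Phi=O(Q^{1/3}s^2)$.

\emph{Refusals.} A round with a refusal at Step~1 shortens the longest chain of uncompleted tasks of $T$, so there are fewer than $3s$ such rounds. By ($*$), a refusal at Step~3 can occur only in the round in which the family became current. A free family gives rise to at most one family of side $1$, and a triangular cube to fewer than $2s$. For a diagonal cube, their number satisfies $D(s)\le2D(s/2)+6s$, so it is $O(s\log2s)$. Finally, as long as no task has been assigned in the round, all assigned tasks are completed, and neither step refuses.
\end{proof}

Applied to the whole kernel with $p$ processors, Lemma~\ref{lem.sweep} gives $V=O(p^{1/3}n^2)$. This is optimal for balanced loads. In general, however, $\LB$ can be of order $n^2$ even when $p$ is very large.

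\section{Factorizations with arbitrary loads}
\label{sec.main}

We will group processors that have done similar amounts of work. If a group executes about $m^3$ tasks, and can be kept inside a bounded number of cubes of side $O(m)$, then Lemma~\ref{lem.sweep} serves it at optimal cost. The main problem is to provide such cubes at all scales simultaneously.

\subsection{Phases and postponed updates}

The execution goes through \emph{rising} phases of sizes $r=1,2,4,\dots,N/2$, and then \emph{falling} phases of sizes $r=N,N/2,\dots,1$. Define
\begin{align*}
U_r&=[0,r)^3\ \cup\ \bigl([0,r)\times[N-r,N)\times[0,r)\bigr)\ \cup\ \bigl([N-r,N)\times[0,r)\times[0,r)\bigr),\\
F_r&=[N-r,N)^3,
\end{align*}
with $U_{1/2}=F_{1/2}=\emptyset$.

Each phase of size $r\ge32$ has a \emph{stock} of updates. Put $g=r/16$. Put $\kappa=g$ if the phase is rising, and $\kappa=N/8+g$ if it is falling. The stock consists of the cubes
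\[
H(m)=[N-m,N)\times[N-2m,N-m)\times[\kappa,\kappa+m),\qquad m=1,2,4,\dots,g.
\]
The intervals $[\kappa,\kappa+g)$ of different phases are disjoint and lie in $[0,N/4)$. So the stock cubes of all phases are pairwise disjoint, and by~\eqref{eq.full} each $H(m)$ consists of $m^3$ tasks. They meet neither $U_{N/2}$ nor $F_{N/2}$.

The \emph{main set} of a rising phase consists of the tasks of $U_r\setminus U_{r/2}$. The main set of a falling phase consists of the tasks of $F_r\setminus F_{r/2}$ that are neither in $U_{N/2}$ nor in any stock. Main sets and stocks partition $\Omega$. The next lemma says that stocks are ready early and needed late.

\begin{lemma}\label{lem.slack}
\begin{enumerate}
\item[(i)] No arc goes from the main set of a phase to that of an earlier phase.
\item[(ii)] All predecessors of the stock of a phase lie in main sets of earlier phases.
\item[(iii)] All successors of a stock cube $H(m)$ lie in main sets of falling phases of size at most $2m$.
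\end{enumerate}
\end{lemma}

\begin{proof}
By (a)--(d), each $U_r$ is closed under predecessors and each $F_r$ is closed under successors. This gives (i).

Let $(i,j,k)\in H(m)$, so that $k<j<i$. Its predecessors are among $(i,k,k)$, $(k,j,k)$ and $(j,k,k)$, which all lie in $U_{N/2}$. For a rising phase they lie in $U_{r/2}$, because $i,j\ge N-r/8$ and $k<r/8$. This gives (ii).

As $k\notin\{i,j\}$, an arc leaving $(i,j,k)$ has the form (d). It ends at $(i,j,j)$ or $(i,j,i)$, and both lie in $F_{2m}$. This gives (iii).
\end{proof}

\subsection{Design of the dynamic strategy}

The strategy has one \emph{lane} for each $m\in\{1,2,4,\dots,N\}$. In each round, every lane has a site. Every task is assigned through a lane, from the task set of that lane's site. In a phase of size $r$, lane $m$ is \emph{small} if $32m\le r$, and \emph{large} otherwise. A small lane owns a stock cube of side $m$, its \emph{home}, which it may keep over many phases. It releases its last home when it becomes large again, at the start of the falling phase of size $16m$.

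The \emph{line} of a phase is the list of the tasks that the phase must complete. It has at most five \emph{segments}, in the following order:
\begin{itemize}
\item the stock of the previous phase, if any, except the cubes that were given as homes;
\item the home released at the start of the phase, if any;
\item the main set, cut along the three cubes of $U_r$ (in the order written) for a rising phase, and taken as one segment for a falling phase.
\end{itemize}
Each segment lies in a cube of side $r$, and is listed in the Z-order of that cube. For the first segment, this is because the previous phase has $g\le r/8$. Every task belongs to exactly one line.

For lane $m$, we cut the cube of each segment into \emph{blocks}, which are its subcubes of side $\min(32m,r)$. The tasks of a block are those of its segment that it contains. The \emph{front block} of lane $m$ is the block with the first uncompleted task of the line.

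The largest stock cube $H(g)$ of the phase serves as a scale model of the line. Its children have side $r/32$. We match the segments with distinct children, and shrink the cube of each segment by a factor $32$ onto its child. A block $X$ of a small lane $m$ is then mapped to a cube $\varphi(X)\subseteq H(g)$ of side $m$, its \emph{shadow}. Two shadows meet only if their blocks belong to the same segment and are nested. In that case the shadows are nested in the same way.

\begin{algo}[\Lanes]
Before each round, move to the next phase as long as the current line is completed. At the start of a phase, every small lane $m$ whose home is missing or completed receives the cube $H(m)$ of this phase as its new home. Then update the lanes in increasing order of $m$, each until its site has an uncompleted task.
\begin{itemize}
\item The site of a large lane is its front block.
\item The site of a small lane is its home, until the home is completed. For the remainder of the phase, the lane alternates between two steps.
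\begin{description}
\item[Duty.] It takes its front block $X$ as its site, until all tasks of $X$ are completed.
\item[Rest.] It is \emph{granted} the tasks of $\varphi(X)$ not yet granted to any lane. Its site is $\varphi(X)$ with these tasks, until they are completed.
\end{description}
\end{itemize}
Duties and rests are abandoned when the phase ends.
\end{algo}

Other lanes may complete a duty block very quickly, so a duty does not keep a lane in one place. The rest that follows does, because larger lanes cannot enter it during the phase. Homes play the same role from one phase to the next.

It remains to send requests to lanes. A request for the $x$th task of a processor has \emph{rank} $b$, where $b$ is the power of two with $b^3\le x<8b^3$. Thus $b\le N$. Let $W_b$ be the number of tasks assigned so far to requests of rank $b$, and put
\[
Y_{1/2}=1,\qquad Y_b=W_b+\tfrac32\,Y_{b/2}.
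\]
The weight $\frac32$ is above $1$ so that few ranks share a lane, and below $2$ so that the costs can be summed over all ranks.

\begin{algo}[\DF]
Run \Lanes{} before each round. On a request of rank $b$:
\begin{enumerate}
\item Let $m(b)$ be the least power of two $m$ with $m^3>Y_b$, or $N$ if $N$ is smaller.
\item Pass the request to the instance of \Sweep{} attached to rank $b$, lane $m(b)$ and the current site of this lane. Create this instance if it does not exist yet.
\end{enumerate}
\end{algo}

\subsection{Theoretical analysis of the lanes}

We first check that the lanes respect the precedence constraints.

\begin{lemma}\label{lem.valid}
Homes, rests and front blocks are sites.
\end{lemma}

\begin{proof}
The lines of earlier phases are completed. By Lemma~\ref{lem.slack}(ii), so are all predecessors of the stocks of the current and earlier phases. This covers homes, rests, and blocks made of stock tasks.

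Let $v$ be a task of the main set in a front block, and let $u$ be a predecessor of $v$. If $u$ is in a main set, then by Lemma~\ref{lem.slack}(i) it belongs to an earlier phase or to the current one. In the latter case $u$ comes before $v$ in the line, because no coordinate decreases along an arc. So $u$ is completed or lies in the same block.

If $u$ is in a stock cube $H(m)$, then by Lemma~\ref{lem.slack}(iii) the current phase is falling and has size at most $2m$. The cube $H(m)$ comes from a phase of size at least $16m$. It belongs to the line of the phase after that one, or to the line of the falling phase of size $16m$. Both phases precede the current one, so $u$ is completed.
\end{proof}

\begin{lemma}\label{lem.rest}
Suppose that lane $m$ finishes its rest in $\varphi(X)$ before the end of the phase. Then at least $6m^3/7$ tasks of $\varphi(X)$ have been assigned through lanes $m'\le m$, all after $X$ became the front block of lane $m$.
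\end{lemma}

\begin{proof}
Once the rest has begun, all $m^3$ tasks of $\varphi(X)$ have been granted. Consider an earlier grant in a shadow $\varphi(X')$ that meets $\varphi(X)$. We have $X'\ne X$, since a block serves for at most one duty.

Suppose that $X'$ strictly contains $X$. Its shadow is granted only after $X'$, and hence $X$, is completed. But lane $m$ receives its grant at the first update after $X$ is completed, and it is updated before the larger lanes. This is a contradiction. So $X'$ is strictly contained in $X$, and the earlier grant went to a smaller lane.

Until the end of the phase, a task of $H(g)$ can be assigned only through the lane to which it was granted, and a lane leaves a rest only when its granted tasks are completed. So when lane $m$ finishes its rest, the uncompleted tasks of $\varphi(X)$ belong to current rests of smaller lanes. Their number is at most $\sum_{m'<m}(m')^3<m^3/7$.

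Finally, each of these grants followed a duty on a block contained in $X$. When that duty began, the first uncompleted task of the line was in $X$.
\end{proof}

The next lemma is the key step. However fast the larger lanes go, they cannot make a lane move more than a bounded total amount.

\begin{lemma}\label{lem.lanes}
Consider an interval of rounds in which at most $6m^3$ tasks are assigned through lanes $m'\le m$. The sides of the sites of lane $m$ during this interval sum to at most $3000\,m$.
\end{lemma}

\begin{proof}
A phase in which lane $m$ is large has size $r\le16m$, and gives the lane at most five sites of side $r$. Each size occurs at most twice, so these phases contribute at most $320m$.

Now list the homes that the lane owns during the interval, whether completed or not. All but the first and the last are received and completed within the interval. Each of these accounts for $m^3$ tasks assigned through lane $m$, since no other lane has access to a home before its release. So there are at most $8$ homes, and they contribute at most $8m$.

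In a phase where the lane has a duty or a rest, its home is completed, and is not kept in the next phase. Hence the lane has duties or rests in at most $8$ phases during the interval. Fix one of them. Let $X_1,\dots,X_c$ be the successive blocks whose duty or rest is the site of the lane in some round of the interval. The duty on $X_2$ begins within the interval. So for $3\le a<c$, the block $X_a$ becomes the front block within the interval, and its rest also ends within the interval. The shadows of these blocks are disjoint, and Lemma~\ref{lem.rest} gives
\[
(c-3)\cdot6m^3/7\le6m^3,
\]
that is, $c\le10$. Duties and rests therefore contribute at most $8\cdot10\cdot(32m+m)=2640m$. The three contributions sum to less than $3000m$.
\end{proof}

\subsection{Theoretical analysis of \DF}

Each $Y_b$ is nondecreasing in time. So the instants at which $m(b)=m$ form an interval, which we call \emph{period} $(b,m)$. As $Y_b>1$, we have $m\ge2$ and $Y_b\ge m^3/8$ throughout this period. If $m<N$, we also have $Y_b<m^3$.

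\begin{lemma}\label{lem.period}
During period $(b,m)$, at most $(m/b)^3$ processors receive tasks of rank $b$, and at most $6m^3$ tasks are assigned through lanes $m'\le m$.
\end{lemma}

\begin{proof}
At most $m^3$ tasks of rank at most $b$ are assigned from the start of the execution to the end of the period. For $m<N$, this follows from $\sum_{b'\le b}W_{b'}\le Y_b<m^3$, which holds just before each such assignment. For $m=N$, it follows from $|\Omega|\le N^3$. A processor that has received a task of rank $b$ accounts for at least $b^3$ of these tasks. This proves the first claim.

The second claim is clear for $m=N$, so let $m<N$. Ranks up to $b$ contribute at most $m^3$ tasks. A rank $b'$ uses a lane $m'\le m$ only while $W_{b'}\le Y_{b'}<m^3$, so each of the five ranks $2b,\dots,32b$ contributes at most $m^3$ tasks. For $b'\ge64b$, we have $Y_{b'}\ge(3/2)^6m^3/8>m^3$ throughout the period, so these ranks contribute nothing.
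\end{proof}

\begin{lemma}\label{lem.cost}
The requests of rank $b$ made during period $(b,m)$ contribute $O(m^3/b)$ to the volume, and are refused in $O(m\log N)$ rounds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.period}, Lemma~\ref{lem.lanes} applies to the rounds strictly between the first and the last round of the period. These two rounds add at most two sites, and every site of lane $m$ has side at most $32m$. So the requests go to sweeps whose sides $s_1,s_2,\dots$ sum to $O(m)$.

By Lemmas~\ref{lem.valid} and~\ref{lem.period}, each of these sweeps runs on a site and serves at most $(m/b)^3$ processors. Lemma~\ref{lem.sweep} bounds their volume by $O\bigl((m/b)\sum_a s_a^2\bigr)=O(m^3/b)$. It bounds the number of rounds with a refusal by $O(\sum_a s_a\log2s_a)=O(m\log N)$.
\end{proof}

\begin{theorem}\label{th.main}
There is an absolute constant $C$ such that, for every elimination kernel of order $n$ and every adversary, \DF{} with unbounded memories satisfies
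\[
V\le C\sum_P w_P^{2/3}=C\cdot\LB
\]
and has $O(n\log^2n)$ stalled rounds. It never refuses the first request of a round.
\end{theorem}

\begin{proof}
Let $W_b$ and $Y_b$ now denote final values. Every period $(b,m)$ that occurs has $m^3\le8Y_b$. Summing Lemma~\ref{lem.cost} over the powers of two $m$ gives $V=O(\sum_bY_b/b)$. From the definition of $Y_b$,
\[
\frac{Y_b}{b}=\frac{W_b}{b}+\frac34\cdot\frac{Y_{b/2}}{b/2},
\qquad\text{hence}\qquad
\sum_{b\ge1}\frac{Y_b}{b}\le6+4\sum_{b\ge1}\frac{W_b}{b}.
\]
The $x$th task of a processor has rank greater than $x^{1/3}/2$. Therefore
\[
\sum_b\frac{W_b}{b}\le\sum_P\sum_{x=1}^{w_P}2x^{-1/3}\le3\sum_Pw_P^{2/3}.
\]
Since $\LB\ge1$, we obtain $V=O(\LB)$.

Summing the second bound of Lemma~\ref{lem.cost} over $m\le N$, and over the $1+\log_2N$ ranks, gives $O(N\log^2N)$ stalled rounds, and $N<2n$. The last assertion follows from Lemma~\ref{lem.sweep}.
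\end{proof}

In particular, if at least $p$ processors are awake in every round, the execution takes at most $|\Omega|/p+O(n\log^2n)$ rounds. If the requests come one per round, in any order, then \DF{} never refuses. All schedulers that never refuse then have the same loads, so \DF{} is $C$-competitive even against those that know the order in advance.

\section{Bounded memories and QR factorization}
\label{sec.ext}

\subsection{Heterogeneous memories}

Suppose now that $P$ can store only $M_P\ge3$ words. We count actual transfers, since an entry may have to be loaded many times.

We first recall the lower bound argument of~\cite{itt,bdhs}. During a stretch with at most $M_P$ transfers, every entry touched by $P$ is transferred, or is in its memory at the start or at the end. So $P$ touches at most $3M_P$ entries and executes at most $(3M_P)^{3/2}$ tasks. If $w_P\ge2(3M_P)^{3/2}$, it therefore makes $\Omega(w_P/\sqrt{M_P})$ transfers. Otherwise $w_P/\sqrt{M_P}=O(w_P^{2/3})$. It always makes at least $w_P^{2/3}$ transfers, so every schedule makes $\Omega(\LB_{\rm mem})$ transfers, where
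\[
\LB_{\rm mem}=\sum_P\Bigl(w_P^{2/3}+\frac{w_P}{\sqrt{M_P}}\Bigr).
\]

To match this bound, we add one rule. As soon as $P$ has touched at least $M_P-2$ entries, it returns its results, empties its memory, and presents itself to \DF{} as a new processor. A task touches at most three entries, so the memory never overflows.

\begin{theorem}\label{th.mem}
For every elimination kernel of order $n$, all memory sizes $M_P\ge3$ and every adversary, \DF{} with this rule makes $O(\LB_{\rm mem})$ transfers and has $O(n\log^2n)$ stalled rounds.
\end{theorem}

\begin{proof}
Theorem~\ref{th.main} holds for an adaptive adversary and any number of processors, so it applies to the successive identities. This bounds the stalled rounds. Suppose that identity $e$ executes $w_e$ tasks and touches $f_e$ entries. There are at most $3\sum_ef_e$ transfers, and $\sum_ef_e\le C\sum_ew_e^{2/3}$.

An identity of $P$ other than the last has $f_e\ge M_P-2\ge M_P/3$. By the weighted arithmetic-geometric mean inequality,
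\[
Cw_e^{2/3}=f_e^{1/3}\Bigl(\frac{C^{3/2}w_e}{\sqrt{f_e}}\Bigr)^{2/3}
\le\frac{f_e}{3}+\frac{2\,C^{3/2}}{\sqrt3}\cdot\frac{w_e}{\sqrt{M_P}}.
\]
The last identity of $P$ has $w_e\le w_P$. Summing over all identities gives $\sum_ef_e\le\frac13\sum_ef_e+O(\LB_{\rm mem})$, and the result follows.
\end{proof}

\subsection{Cholesky-QR}

For a nonsingular matrix $A$ of order $n$, Cholesky-QR computes $G=A^tA$, factors $G=R^tR$, and obtains the orthogonal factor as $AR^{-1}$. These are three elimination kernels, and we run \DF{} on each in turn. Let $w_P$ be the total load of $P$. Adding the three upper bounds loses at most a factor $3$. Conversely, $P$ executes at least $w_P/3$ tasks in one of the kernels, so the lower bounds also hold up to a constant. The bounds on communication and on stalled rounds in Theorems~\ref{th.main} and~\ref{th.mem} therefore hold for Cholesky-QR, and the communication is again optimal up to a constant factor.

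\section{Conclusion and perspectives}

We have shown that, for Cholesky, unpivoted LU, triangular solves and Cholesky-QR, a centralized scheduler needs no information about processor speeds to communicate within a constant factor of the lower bound. The result holds for all elimination kernels and for heterogeneous memories, and processors wait in only $O(n\log^2n)$ rounds. It requires the freedom to move updates across the barriers of the recursive algorithm. The strategy uses this freedom to reserve the updates of the trailing corner for processors that progress slowly.

Several questions remain. We have not optimized the constants, and we do not account for latency or for the work of the master, so a decentralized version would be of interest. The proof also needs updates that commute and a task graph that is known in advance. It therefore does not cover Householder QR, where the reflections are applied in order, or LU with partial pivoting, where a postponed row may become the next pivot. We do not know whether a constant ratio is possible for these two algorithms.

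\begin{thebibliography}{99}
\bibitem{agullo} E.~Agullo, O.~Beaumont, L.~Eyraud-Dubois and S.~Kumar. Are static schedules so bad? A case study on Cholesky factorization. \emph{IPDPS}, 2016.
\bibitem{abp} N.~S. Arora, R.~D. Blumofe and C.~G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. \emph{Theory Comput. Syst.} 34, 2001.
\bibitem{starpu} C.~Augonnet, S.~Thibault, R.~Namyst and P.-A. Wacrenier. StarPU: a unified platform for task scheduling on heterogeneous multicore architectures. \emph{Concurrency Comput. Pract. Exper.} 23, 2011.
\bibitem{bdg} G.~Ballard, J.~Demmel and A.~Gearhart. Brief announcement: communication bounds for heterogeneous architectures. \emph{SPAA}, 2011.
\bibitem{bdhs} G.~Ballard, J.~Demmel, O.~Holtz and O.~Schwartz. Minimizing communication in numerical linear algebra. \emph{SIAM J. Matrix Anal. Appl.} 32, 2011.
\bibitem{bm} O.~Beaumont and L.~Marchal. Analysis of dynamic scheduling strategies for matrix multiplication on heterogeneous platforms. arXiv:1404.3913, 2014.
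\bibitem{cr} R.~A. Chowdhury and V.~Ramachandran. The cache-oblivious Gaussian elimination paradigm: theoretical framework, parallelization and experimental evaluation. \emph{Theory Comput. Syst.} 47, 2010.
\bibitem{donfack} S.~Donfack, L.~Grigori, W.~D. Gropp and V.~Kale. Hybrid static/dynamic scheduling for already optimized dense matrix factorization. arXiv:1110.2677, 2011.
\bibitem{fs} M.~Frigo and V.~Strumpen. The cache complexity of multithreaded cache oblivious algorithms. \emph{Theory Comput. Syst.} 45, 2009.
\bibitem{graham} R.~L. Graham. Bounds on multiprocessing timing anomalies. \emph{SIAM J. Appl. Math.} 17, 1969.
\bibitem{gns} Y.~Gu, Z.~Napier and Y.~Sun. Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994, 2021.
\bibitem{itt} D.~Irony, S.~Toledo and A.~Tiskin. Communication lower bounds for distributed-memory matrix multiplication. \emph{J. Parallel Distrib. Comput.} 64, 2004.
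\bibitem{conflux} G.~Kwasniewski et al. On the parallel I/O optimality of linear algebra kernels: near-optimal matrix factorizations. arXiv:2108.09337, 2021.
\bibitem{lw} L.~H. Loomis and H.~Whitney. An inequality related to the isoperimetric inequality. \emph{Bull. Amer. Math. Soc.} 55, 1949.
\bibitem{sd} E.~Solomonik and J.~Demmel. Communication-optimal parallel 2.5D matrix multiplication and LU factorization algorithms. \emph{Euro-Par}, 2011.
\bibitem{tg} Y.~Tang and W.~Gao. Balanced partitioning of several cache-oblivious algorithms. arXiv:2011.01441, 2020.
\end{thebibliography}

\end{document}
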